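# The Complexity of Exact Stochastic Dominance Constraints Induced by Mixed-Integer Linear Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the complexity of two-stage stochastic programs whose costs must dominate, to first or second order, the costs of a reference decision. The right-hand side has independent components, numbers are encoded in binary, and dominance is required exactly. For finite distributions, a bounded first stage, and a recourse matrix with totally unimodular continuous part, testing a decision is $\mathrm{coNP}^{\mathrm{PP}}$-complete and optimizing is $\Sigma_2^{\mathrm{PP}}$-complete. This is one quantifier above the corresponding mean-risk models. Hardness holds already for simple recourse, because comparing two weighted sums of fair coins turns out to be $\mathrm{coNP}^{\mathrm{PP}}$-complete. For simple integer recourse with uniform demands and a fixed, sufficiently large number of rows, the test is coNP-complete. In that setting each single threshold can be checked in polynomial time, and without integrality so can the whole constraint.

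**Key Words.** Stochastic integer programming, stochastic dominance, computational complexity, counting hierarchy.

**AMS subject classifications.** 90C15, 90C11, 60E15, 68Q17.

## 1 Introduction

Dominance constraints entered stochastic programming with the work of Dentcheva and Ruszczyński [7]. Gollmer, Neise and Schultz [11] and Gollmer, Gotzes and Schultz [10] imposed them on the costs of two-stage programs with mixed-integer recourse. These papers, like [15], arrive at finite models by going through the realizations of the benchmark one at a time. We ask whether this enumeration can be avoided.

For a bounded random variable $A$ put
$$F^1_A(\eta):=\mathbb P[A>\eta],\qquad F^2_A(\eta):=\mathbb E[A-\eta]_+ .$$
Small outcomes being preferred, $A$ dominates $B$ to order $\kappa\in\{1,2\}$, written $A\succeq_\kappa B$, if
$$F^\kappa_A(\eta)\le F^\kappa_B(\eta)\qquad\forall\eta\in\mathbb R. \tag{1}$$
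For $\kappa=2$ this means $\mathbb Eh(A)\le\mathbb Eh(B)$ for all nondecreasing convex $h$. If $B$ has finite support, it suffices to check (1) at the atoms of $B$. This is clear for $\kappa=1$, and for $\kappa=2$ it is shown in [10, proof of Proposition 3.1].

The random variables of interest are the two-stage costs
$$f(x,z):=c^\top x+\Phi(z-Tx),\qquad \Phi(t):=\min\{q^\top y: Wy=t,\ y\in\mathbb Z_+^{\bar m}\times\mathbb R_+^{m'}\}.$$
The data are rational, and $z\in\mathbb R^s$ has independent components. The decision $x$ ranges over a polyhedron $X\subseteq\mathbb R^m$, possibly with integer requirements. We speak of *simple linear recourse* if $\Phi(t)=\sum_iq_i[t_i]_+$, and of *simple integer recourse* if $\Phi(t)=\sum_iq_i[\lceil t_i\rceil]_+$. In both cases $q\ge0$ and $W=(I,-I)$.

A mean-risk model minimizes $\mathbb Ef(x,z)$ plus a nonnegative multiple of a risk measure. Here this will be the expected excess or the conditional value-at-risk. The models of [10, 11] instead optimize over all *acceptable* decisions, those whose costs dominate a benchmark. In the experiments of [10], the benchmark is obtained by clustering the costs of a reference decision $\hat x$ into a few values. We study the model before clustering:
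$$\min\{g^\top x:\ f(x,z)\succeq_\kappa f(\hat x,z),\ x\in X\}. \tag{2}$$
Let $\mathrm{TEST}_\kappa$ be the problem of deciding whether a given $x$ is acceptable. Let $\mathrm{OPT}_\kappa$ be that of deciding whether (2) has a feasible point with $g^\top x\le\gamma$.

Recall that PP is the decision version of #P, so that a PP oracle amounts to exact counting. We write $\Sigma_2^{\mathrm{PP}}:=\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$. For finite distributions, under assumptions (A1)–(A3) of Section 3, our results are as follows.

| | mean-risk model or listed benchmark | model (2) |
|---|---|---|
| given decision | in $\mathrm P^{\mathrm{PP}}$ | $\mathrm{coNP}^{\mathrm{PP}}$-complete |
| optimization, no integer variables, $\kappa=2$ | in $\mathrm P^{\mathrm{PP}}$ | $\mathrm{coNP}^{\mathrm{PP}}$-complete |
| mixed-integer optimization | in $\mathrm{NP}^{\mathrm{PP}}$ | $\Sigma_2^{\mathrm{PP}}$-complete |

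Hence polynomially many calls to an exact solver for mean-risk stochastic integer programs do not suffice to solve (2), unless the polynomial hierarchy relative to PP collapses. The extra quantifier also appears where counting is easy. For simple integer recourse with 2800 rows and uniform demands, $\mathrm{TEST}_\kappa$ is coNP-complete.

Earlier hardness results concern the evaluation of expectations and probabilities. Two-stage programs are #P-hard [8, 13], see [3] for recent refinements, and so are tail probabilities of sums of independent two-point variables [14]. Upper bounds for two-stage problems in terms of counting classes appear in [4]. The closest completeness result known to us is that monotonicity of Bayesian networks is $\mathrm{coNP}^{\mathrm{PP}}$-complete [9]. There, the network can simulate a circuit and the quantifier ranges over its inputs. With simple recourse one has only sums of independent variables, and every threshold counts, including those that encode nothing. We know of no earlier completeness result for dominance between such sums.

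Section 2 shows that dominance between sums can express sign conditions on conditional expectations. Section 3 contains the upper bounds and Section 4 the matching lower bounds.

## 2 Structural Properties

A *die with $n$ faces* is a random variable uniformly distributed on $\{0,\dots,n-1\}$, with $n$ encoded in binary. A *coin* is a die with two faces. Different dice are always independent. A die is *dyadic* if its number of faces is a power of two, in which case it is a weighted sum of coins.

Our first lemma splits one dominance relation into many.

**Lemma 2.1** *Let $S$ be bounded and integer-valued, and let $|A|,|B|<M/2$. If $\kappa=2$, assume $\mathbb E[A-B\mid S]=0$. Then $MS+A\succeq_\kappa MS+B$ iff $A\succeq_\kappa B$ holds conditionally on $S=\sigma$ for every $\sigma$ of positive probability.*

**Proof:** Let $J_\sigma$ be the difference $F^\kappa_B-F^\kappa_A$ under the condition $S=\sigma$. It vanishes outside $(-M/2,M/2)$. Hence the summands in
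$$F^\kappa_{MS+B}(\eta)-F^\kappa_{MS+A}(\eta)=\sum_\sigma\mathbb P[S=\sigma]\,J_\sigma(\eta-M\sigma)$$
are nonzero on disjoint sets of $\eta$. □

Pomatto, Strack and Tamuz [18] showed that suitable independent noise turns a comparison of means or variances into a dominance relation. We need a version where the noise consists of a few dice. This is achieved by adding different noise on the two sides.

Fix an integer $\rho\ge1$ and a power of two $R\ge(15\rho)^3$, and put $n:=R/8$. Let $Z$ be the difference of two dice with $R$ faces. Let $\beta,\beta'$ be coins, and put $\varepsilon:=2\beta-1$, $\varepsilon':=2\beta'-1$. Define
$$\begin{aligned}
P_1&:=Z-6n\beta+20n\beta', & Q_1&:=P_1+3\rho(\beta+\beta'),\\
P_2&:=Z+10\rho\varepsilon, & Q_2&:=Z+6\rho\varepsilon+8\rho\varepsilon'.
\end{aligned}$$

**Lemma 2.2** *Let $A,B$ be integer-valued, symmetric about zero, bounded by $\rho$, and independent of these four dice. Assume that $\delta:=\mathbb EB^2-\mathbb EA^2$ satisfies $|\delta|\ge1$. Then, for $\kappa=1,2$,*
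$$A+P_\kappa\succeq_\kappa B+Q_\kappa\iff\delta>0 .$$

**Proof:** All variables are integer-valued, so only integer thresholds matter.

We begin with $\kappa=2$. Both sides have mean zero, and their second moments differ by $\delta$, since $10^2=6^2+8^2$. Applying the function $[t+C]_+^2$ with large $C$ shows that dominance implies $\delta>0$.

Now let $\delta\ge1$. Put $A':=A+10\rho\varepsilon$ and $B':=B+6\rho\varepsilon+8\rho\varepsilon'$. Define $\psi$ on $\mathbb Z$ by $\psi(t):=t^3-t$ for $t\ge0$ and $\psi(t):=0$ otherwise. Its second difference at $t$ is $6[t]_+$. So $\psi$ is convex and nondecreasing, and summation over the two dice gives
$$6R^2\,\mathbb E[t+Z]_+=\psi(t+R)-2\psi(t)+\psi(t-R).$$
With $H(\eta):=\mathbb E\psi(B'-\eta)-\mathbb E\psi(A'-\eta)$, we therefore have to show
$$H(\eta-R)-2H(\eta)+H(\eta+R)\ge0\qquad\forall\eta\in\mathbb Z. \tag{3}$$
Symmetry and the identity $\psi(t)-\psi(-t)=t^3-t$ yield
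$$H(-\eta)=H(\eta)+3\eta\delta . \tag{4}$$

Let $\eta\ge0$. We have $A'\le11\rho$, and $A'<0$ if $\varepsilon=-1$. Using Jensen's inequality for $B$ on the event $\varepsilon=\varepsilon'=1$, we obtain
$$H(\eta)\ge\tfrac14\psi(14\rho-\eta)-\tfrac12\psi(11\rho-\eta).$$
If $\psi(11\rho-\eta)>0$, the ratio of the two values of $\psi$ is at least $(14/11)^3>2$. Thus $H(\eta)\ge0$, and by (4) the function $H$ is nonnegative on all of $\mathbb Z$.

By (4) the left side of (3) is even in $\eta$. For $\eta\ge15\rho$ we have $H(\eta)=0$, and (3) follows. For $0\le\eta<15\rho$ we have $H(\eta)\le(15\rho)^3\le R$, while (4) gives $H(\eta-R)\ge3(R-15\rho)\ge2R$. This proves (3).

We turn to $\kappa=1$. Put $G(t):=\mathbb P[Z>t]$ and note that $\mathbb P[Z=t]=[R-|t|]_+/R^2$. Conditioning on the two coins gives
$$4\big(F^1_{B+Q_1}-F^1_{A+P_1}\big)=\sum_{\nu\in\{0,-6n,14n,20n\}}J_\nu,$$
where
$$J_\nu(\eta):=\mathbb EG(\eta-\nu-\sigma_\nu-B)-\mathbb EG(\eta-\nu-A),$$
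with $\sigma_0=0$ and $\sigma_\nu\in\{3\rho,6\rho\}$ otherwise. For $\nu\ne0$ we have $\sigma_\nu+B\ge\rho+1$ and $A\le\rho$, so
$$J_\nu(\eta)\ge\mathbb P[Z=\eta-\nu-\rho]\ge0. \tag{5}$$

The second difference of $G$ is $R^{-2}$ on $[0,R-1]$, is $-R^{-2}$ on $[-R,-1]$, and vanishes elsewhere. For an integer $a\ge0$, the quantity $G(\eta+a)-2G(\eta)+G(\eta-a)$ is a sum of $a^2$ second differences, taken at distance less than $a$ from $\eta$. By symmetry of $A$ and $B$ it follows that

- $|J_0|\le\rho^2/R^2$ everywhere,
- $J_0(\eta)=0$ for $|\eta|\ge R+\rho$,
- $J_0(\eta)=\delta/(2R^2)$ for $\rho\le\eta\le R-\rho$.

Note that $n\ge7\rho^2$. At $\eta=4n$ we have $|\eta-\nu|\ge10n$ for $\nu\ne0$, so these three terms vanish. Dominance therefore implies $\delta>0$.

Conversely, if $\delta>0$, then $J_0$ can be negative only on $[-R-\rho,\rho]$ and on $[R-\rho,R+\rho]$. Take $\nu=-6n$ on the first interval and $\nu=14n$ on the second. Then $|\eta-\nu-\rho|\le7n$, and (5) gives $J_\nu(\eta)\ge n/R^2\ge|J_0(\eta)|$. □

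An *experiment* consists of the following data.

- Finitely many dice.
- An *observation* $O=(O_1,\dots,O_J)$, whose components are integer affine functions of the dice.
- Disjoint *pairs* $(U_i,U_i')$ of dice. The members of a pair have the same number of faces and the same coefficient in every $O_j$. We write $\Delta_i:=U_i-U_i'$.
- A *score* $r_x=r_0+\sum_ir_i\Delta_i^2$ with integer coefficients.

The score may depend on a parameter $x\in\{0,1\}^k$. Namely, each $r_i$ with $i\ge1$ is either constant or a *switch* $e_i^2\chi_i$, where $e_i\in\mathbb N$ and $\chi_i$ is one of the expressions $x_j$, $1-x_j$.

**Proposition 2.3** *Given an experiment and $\kappa\in\{1,2\}$, one can compute in polynomial time integer affine functions $Y_x$ and $Y'$ of its dice and five further dyadic dice such that*
$$Y_x\succeq_\kappa Y'\iff\mathbb E[r_x\mid O=o]\ge0\ \text{ for every $o$ of positive probability}.$$
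*The function $Y'$ does not depend on $x$, and the coefficients of $Y_x$ are affine in $x$. All coefficients except the constant terms are nonnegative.*

**Proof:** Let $D$ be the number of outcomes of the experiment. A negative conditional expectation of $r_x$ is at most $-1/D$. So for $r_x^*:=4D^2r_x+1$, the value $\mathbb E[r_x^*\mid O=o]$ is at least $1$ if $\mathbb E[r_x\mid O=o]\ge0$, and at most $-1$ otherwise. Denote the coefficients of $r_x^*$ by $r_i^*$.

Let $\Delta_0$ be a new random sign, and put
$$A:=\sum_{i\ge0}h_i\Delta_i,\qquad B:=\sum_{i\ge0}h_i'\Delta_i .$$
For a constant coefficient take $h_i:=r_i^*-1$ and $h_i':=r_i^*+1$. For a switch take $h_i:=4De_i(1-\chi_i)$ and $h_i':=4De_i$. In both cases $(h_i')^2-h_i^2=4r_i^*$.

The observation is a function of the unpaired dice and the sums $U_i+U_i'$. Given these, the $\Delta_i$ are independent and symmetric. Hence $A$ and $B$ are symmetric given $O$, and
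$$\mathbb E[B^2-A^2\mid O]=4\,\mathbb E[r_x^*\mid O].$$

Let $\rho$ bound $|A|$, $|B|$ and all $|h_i|$, for all $x$, and form $P_\kappa,Q_\kappa$. Put $S:=\sum_jL^jO_j$ with an integer $L>2\max_j\sup|O_j|$, so that $S$ determines $O$. Let the integer $M$ exceed twice the sum of $\rho$ and a bound on $|P_\kappa|,|Q_\kappa|$. By Lemmas 2.1 and 2.2,
$$Y_x:=MS+A+P_\kappa,\qquad Y':=MS+B+Q_\kappa$$
satisfy the asserted equivalence.

A coefficient of $Y_x$ that depends on $x$ is a fixed multiple of $M$ plus or minus some $h_i\in[0,M)$. It is therefore nonnegative for all $x$ or nonpositive for all $x$. Reflecting a die about its mean does not change its law. Doing so where necessary, separately in $Y_x$ and $Y'$, makes the coefficients nonnegative. □

The criterion still quantifies over all observations, while a reduction controls only some of them. The next result removes the others.

Call an experiment *sequential* if its dice are divided into an initial group and groups $1,\dots,J$ such that
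$$O_j=\ell_j+N_j .$$
Here $N_j$ is the sum of the dice in group $j$, with range $\{0,\dots,R_j-1\}$, and $\ell_j$ depends only on earlier groups. A vector $o\in\mathbb Z^J$ is *regular* if, for each $j$, every outcome of the earlier groups with $O_1=o_1,\dots,O_{j-1}=o_{j-1}$ satisfies
$$0\le o_j-\ell_j\le R_j-1. \tag{6}$$
Thus a step of a regular observation may reweight the outcomes that were possible before it, but it excludes none of them. In particular, regular vectors have positive probability.

**Proposition 2.4** *For a sequential experiment, Proposition 2.3 holds with "every regular $o$" in place of "every $o$ of positive probability", and with $2J+5$ further dyadic dice.*

**Proof:** Let $n$ be a power of two exceeding $\max\ell_j-\min\ell_j$ for all $j$. For each $j$ add a pair $(V_j,V_j')$ of dice with $n$ faces, and put
$$\tau_j:=V_j+V_j'-(n-1),\qquad \tilde O_j:=O_j+R_j\tau_j,\qquad p_j:=n^2-1-3(V_j-V_j')^2 .$$
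Given $\tau_j$, the difference $V_j-V_j'$ is uniform on a symmetric progression with $n-|\tau_j|$ terms and step two. Therefore
$$\mathbb E[p_j\mid\tau_j]=n^2-(n-|\tau_j|)^2,$$
which is zero for $\tau_j=0$ and at least one otherwise. Let $D$ be the number of outcomes of the enlarged experiment, and let the integer $\bar r$ bound $|r_x|$ for all $x$. We use the observation $\tilde O$ and the score
$$\tilde r_x:=r_x+D\bar r\sum_jp_j .$$

Let $o$ be regular. By (6) and induction on $j$, the equation $\tilde O=o$ forces $\tau=0$. So $\{\tilde O=o\}$ is the intersection of the independent events $\{O=o\}$ and $\{\tau=0\}$, and
$$\mathbb E[\tilde r_x\mid\tilde O=o]=\mathbb E[r_x\mid O=o].$$

Now let $o$ be a value of $\tilde O$ that is not regular. We claim that some outcome with $\tilde O=o$ has $\tau\ne0$. Take any outcome with $\tilde O=o$. If it has $\tau\neq0$, we are done. Otherwise (6) holds at this outcome for all $j$. By the choice of $n$, every possible value of $o_j-\ell_j$ can then be written as $N_j+R_j\tau_j$ with $|\tau_j|\le n-1$. Hence every partial outcome consistent with $o_1,\dots,o_{j-1}$ extends to a full outcome with $\tilde O=o$. Extending one that violates (6) gives $\tau_j\ne0$, which proves the claim.

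Since $\tilde O$ depends only on $\tau$ and the original dice, the claim gives $\mathbb E[\sum_jp_j\mid\tilde O=o]\ge1/D$. Thus $\mathbb E[\tilde r_x\mid\tilde O=o]\ge0$. It remains to apply Proposition 2.3 to the enlarged experiment. □

## 3 Algorithms

Write $W=(W_1,W_2)$, where $W_2$ belongs to the continuous variables. We use the following assumptions as a promise on the input.

(A1) (finite recourse costs) $W(\mathbb Z_+^{\bar m}\times\mathbb R_+^{m'})=\mathbb R^s$, and $W^\top u\le q$ has a solution.

(A2) (common denominators) $W_1$ is integral and $W_2$ is totally unimodular.

(A3) (finite data) The polyhedron defining $X$ is bounded, and each component of $z$ is given by a finite list of values and probabilities.

Simple recourse satisfies (A1) and (A2). Assumption (A2) prevents the scenario costs from having exponentially many different denominators.

**Proposition 3.1** *Assume (A1)–(A3), and let $\kappa\in\{1,2\}$.*

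*(i) $\mathrm{TEST}_\kappa$ is in $\mathrm{coNP}^{\mathrm{PP}}$.*

*(ii) $\mathrm{OPT}_\kappa$ is in $\Sigma_2^{\mathrm{PP}}$.*

*(iii) Without integer variables, $\mathrm{OPT}_2$ is in $\mathrm{coNP}^{\mathrm{PP}}$.*

*For a benchmark given by the list of its atoms, and for mean-risk models, the corresponding problems are in $\mathrm P^{\mathrm{PP}}$, $\mathrm{NP}^{\mathrm{PP}}$ and $\mathrm P^{\mathrm{PP}}$, respectively.*

**Proof:** By (A1), $W_2$ has full row rank. By the proximity theorem of [5], which covers mixed-integer programs, each second-stage problem has an optimal integer part of polynomial size. The continuous part can be chosen basic. For rational $x$, assumption (A2) then gives the values $f(x,z)$ a known common denominator of polynomial size. Each value can be found by bisection with an NP oracle.

Up to a known factor, $F^\kappa_{f(x,z)}(\eta)$ is thus a function in $\#\mathrm P^{\mathrm{NP}}$. By [20], all such functions are computable in polynomial time with a PP oracle. To refute dominance, guess an atom of $f(\hat x,z)$ and evaluate both sides of (1). This proves (i).

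For (ii) it suffices to find a solution of polynomial size whenever a solution $x^*$ exists. Fix the integer components of $x^*$. For each scenario $z$, of probability $\pi_z$, fix an integer part $y_z$ as above and a basis $B_z$ of $W_2$ that are optimal at $x^*$. Let $f_z(x)$ be the resulting affine cost function. To the constraints $x\in X$ and $g^\top x\le\gamma$ add
$$B_z^{-1}(z-Tx-W_1y_z)\ge0\qquad\forall z .$$
These inequalities ensure $f(x,z)\le f_z(x)$. For $\kappa=1$ add $f_z(x)\le\eta_z$, where $\eta_z$ is the least benchmark atom not below $f(x^*,z)$. For $\kappa=2$ add
$$\sum_{z\in I}\pi_z\,(f_z(x)-\eta)\le F^2_{f(\hat x,z)}(\eta) \tag{7}$$
for all benchmark atoms $\eta$ and all scenario sets $I$.

The resulting polytope contains $x^*$ and consists of solutions. Each of its inequalities has polynomial size, because $B_z^{-1}$ has entries in $\{0,\pm1\}$. Hence its vertices have polynomial size [19, Theorem 10.2].

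In (iii), each benchmark atom defines a polyhedron in $X\cap\{g^\top x\le\gamma\}$, described by inequalities of polynomial size. A subgradient of $x\mapsto F^2_{f(x,z)}(\eta)$ is
$$\mathbb E\big[1_{\{f(x,z)>\eta\}}(c-T^\top u_z)\big],$$
where $u_z$ is an optimal dual vertex. This vector is computable with a PP oracle. So the ellipsoid method [12] decides in $\mathrm P^{\mathrm{PP}}$ whether polynomially many of the polyhedra intersect. By Helly's theorem, infeasibility is certified by at most $m+1$ atoms, which can be guessed.

With a listed benchmark, no atoms have to be guessed. For mean-risk models, the bound on the objective takes the place of (7). In the case of the conditional value-at-risk, $\eta$ is treated as one more bounded first-stage variable. The same arguments then give the last assertion. □

With a fixed number of rows, no oracle is needed.

**Proposition 3.2** *Consider simple recourse with a fixed number $s$ of rows and with integer data and decisions. Let the $z_i$ be uniform on intervals with integer endpoints, and let $\kappa\in\{1,2\}$.*

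*(i) For integer recourse, $F^\kappa_{f(x,z)}(\eta)$ is computable in polynomial time for integer $\eta$, and $\mathrm{TEST}_\kappa$ is in coNP.*

*(ii) For linear recourse, $\mathrm{TEST}_\kappa$ is solvable in polynomial time.*

**Proof:** In (i), the vector $\lceil z\rceil$ is uniform on the integer points of a box. This box splits into at most $2^s$ boxes on which $f$ is affine. We have to count the points with $f\ge\eta+1$, or the pairs of a point and an integer $j$ with $1\le j\le f-\eta$. Barvinok's algorithm [2] counts the integer points of a polytope of fixed dimension in polynomial time. A violated threshold is therefore a certificate of nonacceptability.

In (ii), the law of $f(x,z)$ is a mixture of at most $2^s$ shifted convolutions of uniform laws. By inclusion–exclusion, $F^\kappa_{f(x,z)}$ is an explicit piecewise polynomial of degree at most $s+1$ with at most $4^s$ rational breakpoints. So (1) reduces to a bounded number of sign tests for univariate polynomials on intervals. □

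## 4 Hardness

Both reductions construct a sequential experiment and then apply Proposition 2.4. They use two kinds of steps, each of which introduces a new pair of coins $\beta,\beta'$ with difference $\Delta$. A *literal* is an initial coin $\xi$ or its complement $1-\xi$.

- A *link* between literals $\lambda,\lambda'$ of different coins observes $\lambda+\lambda'+\beta+\beta'$. Its only regular value is $2$. Given this value, $\Delta^2=1_{\{\lambda\ne\lambda'\}}$, and there are $1+\Delta^2$ choices for $(\beta,\beta')$.
- A *probe* of an initial coin $\xi$ observes $\xi+\beta+\beta'$. Its regular values are $o=1$ and $o=2$. Given $o$, we have $\Delta^2=1_{\{\xi=o-1\}}$, and again there are $1+\Delta^2$ choices.

The regular values are read off from (6), since regular steps exclude no outcome of the initial coins. So a link doubles the weight of disagreement, and a probe doubles the weight of a value selected by the observation.

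### 4.1 Two-Point Demands

Let $\varphi(e,u,v)$ be a Boolean circuit with input blocks $e\in\{0,1\}^k$, $u$, and $v\in\{0,1\}^p$, where $p\ge1$. Let $\#(e,u)$ be the number of satisfying $v$. Consider the statement
$$\exists e\ \forall u:\quad\#(e,u)>2^{p-1}. \tag{8}$$
By the results of Wagner [22] and Torán [21], in particular $\mathrm{NP}^{\mathrm{PP}}=\exists\cdot\mathrm{PP}$, deciding (8) is $\Sigma_2^{\mathrm{PP}}$-complete. For $k=0$ it is $\mathrm{coNP}^{\mathrm{PP}}$-complete. The next proof uses the familiar encoding of constraints by ground states of a spin system, cf. [1].

**Lemma 4.1** *Given $\varphi$ and $\kappa\in\{1,2\}$, one can compute in polynomial time integers $b_0,\dots,b_n$ and integer affine functions $a_0(x),\dots,a_n(x)$ such that, for all $x\in\{0,1\}^k$ and coins $\beta_i$,*
$$a_0(x)+\sum_{i=1}^na_i(x)\beta_i\ \succeq_\kappa\ b_0+\sum_{i=1}^nb_i\beta_i\iff\forall u:\ \#(x,u)>2^{p-1}.$$
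*Moreover, $a_i(x),b_i\ge0$ for $i\ge1$.*

**Proof:** We may assume that every gate is the conjunction of two literals of different earlier variables, and that the output is a literal. The initial group has a reference coin $\xi_0$ and one coin $\xi_a$ for each input or gate $a$. Let $n_0$ be the number of these coins. The *value* of $a$ is $\xi_a+\xi_0$ modulo two.

With a gate $a=\lambda\wedge\lambda'$ associate the triples
$$(\lambda,\lambda',1-\xi_a),\qquad(\lambda,\xi_0,1-\xi_a),\qquad(\lambda',\xi_0,1-\xi_a).$$
All three are nonconstant iff $\xi_a$ is the majority of $\lambda,\lambda',\xi_0$. This is the case iff the value of $a$ is computed correctly. Let $C$ be the total number of triples. The steps are as follows, with $t,t'$ to be chosen below.

1. For every triple, take $t$ copies of the three links between its members. Together they contribute the weight $4^t$ if the triple is nonconstant, and $1$ otherwise.
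2. Link the output literal to $\xi_0$. Call the difference $\Delta_*$.
3. For $j=1,\dots,k$, link both $\xi_{e_j}$ and $1-\xi_{e_j}$ to $\xi_0$. Call the differences $\Delta_j$ and $\bar\Delta_j$. These links contribute the constant weight $2^k$.
4. Probe $\xi_0$ and every coin of the blocks $e$ and $u$, each $t'$ times.

The score is
$$r_x:=(3\cdot2^p+1)\Delta_*^2-2(2^p+1)+4^{p+1}\sum_{j=1}^k\big((1-x_j)\Delta_j^2+x_j\bar\Delta_j^2\big).$$
Let $\bar r$ bound $|r_x|$. Under a regular observation, $r_x$ is a function of the initial coins. If the value of $e$ differs from $x$, then $r_x\ge1$. Otherwise $r_x=2^p-1$ for output value one, and $r_x=-2(2^p+1)$ for output value zero.

Let $w$ be an assignment to the probed coins, with values $e,u$. Let $G_x(w)$ be the sum of $r_x$ over all extensions of $w$ to the initial coins, weighted according to steps 1–3.

Exactly $2^p$ extensions compute every gate correctly. If $e\ne x$, they contribute at least $2^k4^{tC}$. If $e=x$, they contribute $2^k4^{tC}$ times
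$$2(2^p-1)\,\#(e,u)-2(2^p+1)\big(2^p-\#(e,u)\big)=2^{p+1}\big(2\,\#(e,u)-2^p-1\big),$$
which is a nonzero integer. All other extensions together contribute at most $2^{n_0+k+1}4^{t(C-1)}\bar r$ in absolute value.

Choose $t$ with $4^t>2^{n_0+1}\bar r$. Then $G_x(w)$ is a nonzero integer, and it is negative iff $e=x$ and $\#(e,u)\le2^{p-1}$.

For regular $o$, the expectation $\mathbb E[r_x\mid O=o]$ is a positive multiple of $\sum_w\Pi_o(w)G_x(w)$, where $\Pi_o(w)>0$ is the weight contributed by the probes. If all $G_x(w)$ are positive, so is this sum.

Suppose instead that $G_x(w^*)<0$. Take the regular $o$ for which every probe favours $w^*$. Then $\Pi_o(w^*)\ge2^{t'}\Pi_o(w)$ for all $w\ne w^*$. If we choose $t'$ with
$$2^{t'}>2^{n_0+k+1}4^{tC}\bar r\ \ge\ \sum_w|G_x(w)|,$$
the sum is negative.

Both $t$ and $t'$ can be taken polynomially bounded. Now apply Proposition 2.4 and split the dyadic dice into coins. □

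**Theorem 4.2** *Let $\kappa\in\{1,2\}$.*

*(i) Given integers $a_0,\dots,a_n,b_0,\dots,b_n$ in binary, it is $\mathrm{coNP}^{\mathrm{PP}}$-complete to decide whether $a_0+\sum_ia_i\beta_i\succeq_\kappa b_0+\sum_ib_i\beta_i$ for independent fair coins $\beta_i$.*

*(ii) Under (A1)–(A3), $\mathrm{TEST}_\kappa$ is $\mathrm{coNP}^{\mathrm{PP}}$-complete, and so is $\mathrm{OPT}_2$ without integer variables. Hardness holds for simple linear recourse with unit costs.*

*(iii) Under (A1)–(A3), $\mathrm{OPT}_\kappa$ is $\Sigma_2^{\mathrm{PP}}$-complete. Hardness holds for a binary first stage with simple linear recourse, and also for a continuous first stage with simple integer recourse.*

*In the hard instances, $\hat x\in X$ and each $z_i$ takes at most two, equally likely, values.*

**Proof:** Membership follows from Proposition 3.1, whose argument also covers (i). Hardness in (i) is Lemma 4.1 with $k=0$.

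For the remaining parts let
$$X:=\{(x_0,x)\in\{0,1\}^{k+1}:x_j\le x_0\ \ \forall j\},$$
and take the origin as the reference decision. The affine map
$$\tilde a(x_0,x):=b+x_0\big(a(0)-b\big)+a(x)-a(0)$$
satisfies $\tilde a(0,0)=b$ and $\tilde a(1,x)=a(x)$. Define $c$ and the rows $T_i$ of $T$ by
$$\tilde a_0(x_0,x)=b_0+c^\top(x_0,x),\qquad\tilde a_i(x_0,x)=b_i-T_i(x_0,x),\quad i\ge1 .$$
Let $z_i$ equal $b_i$ or $-\|T_i\|_1-1$, each with probability $1/2$. With simple linear recourse and unit costs, the total costs on $X$ are
$$\tilde a_0(x_0,x)-b_0+\sum_i\tilde a_i(x_0,x)\,\beta_i .$$
By Lemma 4.1, statement (8) holds iff some acceptable decision has $-x_0\le-1$. This proves (iii) for a binary first stage.

For $k=0$ the question is whether $x_0=1$ is acceptable, and we may take $X=[0,1]$. This proves (ii).

Finally, replace $\{0,1\}$ by $[0,1]$ in the definition of $X$, and use simple integer recourse. The costs of binary decisions do not change. For $j=0,\dots,k$ add two deterministic rows with total cost
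$$\Gamma\big(\lceil x_j\rceil+\lceil1-x_j\rceil\big).$$
This is $\Gamma$ for binary $x_j$ and $2\Gamma$ otherwise. Let $\Gamma$ exceed twice a bound on the absolute value of the other costs. Then a nonbinary decision is more expensive than the reference in every scenario, so it is not acceptable. □

**Remark 4.3 (About mean-risk solvers.)** Suppose that $\mathrm{OPT}_\kappa$ could be solved in polynomial time with free calls to an exact solver for mean-risk models or for models with listed benchmarks, all under (A1)–(A3). Proposition 3.1 and Theorem 4.2 would give $\Sigma_2^{\mathrm{PP}}=\mathrm P^{\mathrm{NP}^{\mathrm{PP}}}$. This applies to every polynomial scheme that adaptively refines a clustering of the benchmark. For $\kappa=2$ and models without integer variables, the corresponding conclusion would be $\mathrm{NP}^{\mathrm{PP}}=\mathrm P^{\mathrm{PP}}$.

### 4.2 A Fixed Number of Rows

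Manders and Adleman [16] proved the following problem NP-complete: given integers $0\le\alpha_1<\alpha_2$ and $\alpha_3\ge1$, is there an integer $0\le u\le\alpha_3$ with $u^2\equiv\alpha_1\pmod{\alpha_2}$? Its use for quartic optimization in fixed dimension is standard, see [6]. Related hardness results for lattice point counts in translated polytopes are given in [17]. Here the quartic has to be produced from sums of dice alone.

**Theorem 4.4** *Let $\kappa\in\{1,2\}$.*

*(i) Deciding $\succeq_\kappa$ between two integer affine functions of 1400 dice is coNP-complete.*

*(ii) In the setting of Proposition 3.2, $\mathrm{TEST}_\kappa$ is coNP-complete for simple integer recourse with 2800 rows and one binary first-stage variable.*

**Proof:** Membership follows from Proposition 3.2(i) and its proof. For hardness, let $\mathcal B$ be the set of integer points $(w,u,v)$ with $|w|\le1$, $|u|\le\alpha_3$, $|v|\le\alpha_3^2$. Put
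$$C:=1+(\alpha_3^2+\alpha_1+\alpha_2\alpha_3^2)^2,\qquad G:=w\big(Cw^4-(u^2-\alpha_1w^2-\alpha_2vw)^2\big).$$
The maximum of $|G|$ on $\mathcal B$ is $C$ if the congruence is solvable, and at most $C-1$ otherwise.

The form $G$ is a sum of six monomials, each a product $l_1\cdots l_5$ of integer linear forms. For each monomial take the 32 forms
$$\varepsilon_1\cdots\varepsilon_5\,(\varepsilon_1l_1+\dots+\varepsilon_5l_5),\qquad\varepsilon\in\{\pm1\}^5 .$$
Their first and third powers sum to zero, and their fifth powers sum to $2^5\,5!\,l_1\cdots l_5$. Together with the six *basic* forms $\pm w,\pm u,\pm v$, we obtain $\lambda_1,\dots,\lambda_{198}$ with
$$\sum_i\lambda_i=\sum_i\lambda_i^3=0,\qquad\sum_i\lambda_i^5=3840\,G. \tag{9}$$

Let the integer $\bar\lambda$ bound all $|\lambda_i|$ on $\mathcal B$, and put
$$h:=198\bar\lambda^7+1536C,\qquad\Lambda:=\prod_i\frac{h+\lambda_i}{h-\lambda_i},\qquad\theta:=1+\frac{1536C-768}{h^5}.$$
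For $|y|\le1/2$, the function $\log\frac{1+y}{1-y}$ differs from $2(y+y^3/3+y^5/5)$ by at most $|y|^7$. So (9) shows that $h^5\log\Lambda$ is within $1$ of $1536\,G$ on $\mathcal B$. Likewise, $h^5\log\theta$ is within $1$ of $1536C-768$. Hence the congruence is unsolvable iff
$$\max\{\Lambda,\Lambda^{-1}\}\le\theta\quad\text{on }\mathcal B. \tag{10}$$

We now express (10) by a sequential experiment. Its initial group is a single coin $\xi$.

First, for $i=1,\dots,198$, introduce two dice $U_i,U_i'$ with $2h$ faces and observe $-2h\xi+U_i+U_i'$. These dice are not declared a pair and do not enter the score. By (6), the regular values are $h-1+\mu_i$ with integers $|\mu_i|\le h-1$. Given such a value, $U_i'$ is determined by $\xi$ and $U_i$, and $U_i-h\xi$ ranges over
$$\{0,\dots,h-1+\mu_i\}\ \text{ if }\xi=0,\qquad\{\mu_i,\dots,h-1\}\ \text{ if }\xi=1. \tag{11}$$
The odds of $\xi=0$ against $\xi=1$ are therefore $\prod_i(h+\mu_i)/(h-\mu_i)$.

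Second, we restrict the vector $\mu$. Let $k\in\mathbb Z_+^{198}$ and $d\in\mathbb Z_+$. Consider a step with
$$\ell=\sum_ik_i(U_i-h\xi)$$
and one new die having $\|k\|_1(h-1)+d+1$ faces. By (11), the largest and smallest possible values of $\ell$ differ by $\|k\|_1(h-1)+|k^\top\mu|$. So this step has a regular value iff $|k^\top\mu|\le d$. Given a regular value, the new die is determined, and no outcome is excluded or reweighted.

We use 198 such steps:

- Three force the $\mu_i$ of opposite basic forms to sum to zero. We may then denote these six numbers by $\pm w,\pm u,\pm v$.
- Three force $(w,u,v)\in\mathcal B$.
- The other 192 force $\mu_i-\lambda_i(w,u,v)=0$ for the nonbasic forms. These equations can be written with nonnegative coefficients, because both signs of $w,u,v$ are available.

So the vectors $\mu$ occurring in regular observations are exactly the vectors $(\lambda_i(w,u,v))_i$ with $(w,u,v)\in\mathcal B$.

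Third, probe $\xi$ once, and use the score
$$r:=h^5\big(2\theta(1-\Delta^2)-\Delta^2\big).$$
The odds of $\Delta^2=1$ against $\Delta^2=0$ are $2\Lambda$ for one regular value of the probe and $2\Lambda^{-1}$ for the other. Hence $\mathbb E[r\mid O=o]\ge0$ for all regular $o$ iff (10) holds.

The experiment has 397 steps and 597 dice. Proposition 2.4 yields two functions $Y=a_0+\sum_ia_iD_i$ and $Y'=b_0+\sum_ib_iD_i$ of $597+2\cdot397+5=1396$ dice $D_i$. Padding with zero coefficients proves (i).

For (ii), let $n_i$ be the number of faces of $D_i$, and introduce two rows for each $i$. The first has cost $a_i$, demand uniform on $[-n_i,0]$, and technology coefficient $-n_i$. The second has cost $b_i$, demand uniform on $[0,n_i]$, and technology coefficient $n_i$. Put
$$c:=a_0-b_0+\sum_{i\ge1}(b_i-a_i).$$
Then $f(1,z)$ and $f(0,z)$ have the laws of $Y$ and $Y'$, both shifted by $\sum_{i\ge1}b_i-b_0$. It remains to take $x=1$ and $\hat x=0$. □

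**Remark 4.5 (About deterministic equivalents.)** Feasibility of mixed-integer linear programs is in NP. Unless NP = coNP, no polynomial-time algorithm can therefore turn the instances of Theorem 4.4(ii) into equivalent mixed-integer linear programs. By Proposition 3.2, both the integer recourse and the quantifier over thresholds are needed for this obstruction.

**Remark 4.6 (About the scope of the results.)** Our lower bounds concern exact dominance and use coefficients of exponential magnitude. If the benchmark takes integer values in a known range of polynomial length, all thresholds can be enumerated and the extra quantifier disappears. Theorem 4.4 classifies only the test. We do not determine the complexity of optimization for a fixed number of rows.
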